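# THE PRICE OF RANDOM MASKS: CONSENSUS-VELOCITY MOMENTUM ACCELERATES WITH EXPONENT 3/5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PACE builds a momentum buffer from sparse parameter averages. When a coordinate is observed, its displacement is corrected for the buffer's own contribution and divided by the time since its last observation. We ask whether the irregularity of these times costs anything, and show that it changes the exponent of acceleration. Consider exact gradients, a smooth strongly convex loss with condition number $\kappa$, and coordinates observed every $H$ steps on average. With independent random masks, the best constant tuning has worst-case decay time $\Theta(\kappa^{3/5}H^{2/5})$, with no hidden logarithms or dimension factors. With round-robin masks, the same estimator and the same traffic give $O(\sqrt{\kappa H})$. The cause is the inspection paradox: unequal gaps give the model a position-dependent effective mass, which a convex loss can turn into a torque. Stability then requires damping of the order of the *cube* of the coupling.

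## 1 INTRODUCTION

Outer momentum normally updates all coordinates together on a fixed clock. PACE (Anonymous, 2026) gives each coordinate its own random clock. Workers average a random subset of their parameters, estimate the velocity of each selected coordinate, and add a smoothed version of that velocity to every local step. The method improves language-model training. Its convergence theorem, however, treats the added velocity as a worst-case disturbance, and its authors note that it does not show acceleration.

We ask a question about the clocks: *at a fixed communication budget, does it matter that the gaps between observations are unequal?* There are reasons to expect that it does not. The masks are independent of the loss, and the estimator recovers a constant velocity exactly from a gap of any length.

It does matter. The estimator gives every gap the same weight, whereas the model spends most of its time in long gaps. The two averages differ because the gradient responds to the buffer. The resulting bias is small and depends on curvature. Along a rotating trajectory it can supply energy faster than weak damping removes it.

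**Contributions.** (i) We prove that PACE's estimator, unmodified and unclipped, accelerates on every smooth strongly convex loss. (ii) We identify its stability boundary up to constants as $1-\mu\asymp\mu_{\rm eff}^3$, where $\mu$ is the smoothing factor and $\mu_{\rm eff}$ is the coupling per window. (iii) We deduce that the optimal decay time is $\Theta(\kappa^{3/5}H^{2/5})$, with a lower bound covering all constant choices of these two parameters. (iv) We show that round-robin masks improve it to $O(\sqrt{\kappa H})$.

## 2 RELATED WORK

**Sparse averaging and outer momentum.** PACE builds on sparse parameter averaging (Beton et al., 2025; Ajanthan et al., 2026), for which Maziane et al. (2026) prove non-convex guarantees without outer momentum. The closest acceleration result is that of Khaled et al. (2025), for dense periodic averaging with an outer Nesterov step. Restarting their noise-free bound gives decay time $O(\sqrt{\kappa H})$. Agarwala (2026) and Sharma et al. (2026) study dense outer momentum on quadratic models. We know of no earlier tight rate for a buffer reconstructed from sparse averages.

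Table 1: Local steps per constant-factor reduction in loss, with exact gradients. Each row sends one model vector per $H$ steps on average.

| Method | Observation times | Decay time |
|---|---|---|
| No momentum | any | $\Theta(\kappa)$ |
| Outer Nesterov (Khaled et al., restarted) | dense, periodic | $O(\sqrt{\kappa H})$ |
| PACE (Theorem 3) | sparse, random | $\Theta(\kappa^{3/5}H^{2/5})$ |
| PACE (Proposition 1) | sparse, round-robin | $O(\sqrt{\kappa H})$ |

**Random clocks and masks.** Random timing alone need not slow acceleration: the continuized method of Even et al. (2021) keeps Nesterov's rate with gradient steps at Poisson times. Everett & Paquette (2026) study momentum with sparse updates in high dimensions, and Yang et al. (2026) improve masked gradient descent by traversing masks. Our effect comes from averaging gradients *over* the random gaps. It is an instance of the classical waiting-time paradox (Feller, 1971).

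**Instability and proof techniques.** Convex losses on which heavy ball cycles were constructed by Lessard et al. (2016) and Goujaud et al. (2023). Destabilization by circulatory forces is classical in mechanics (Krechetnikov & Marsden, 2007). We show that PACE's estimator creates such a force. Our upper bound combines a standard Nesterov energy (Shi et al., 2022), a virtual iterate (Mania et al., 2017), and a multiscale form of the frozen-state comparison used in stochastic approximation (Kushner & Yin, 2003).

## 3 PROBLEM SETTING

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $L/\kappa$-strongly convex. Workers start together and take exact gradient steps of size $1/L$. We use PACE's additive assist, constant parameters $\lambda\ge0$ and $\mu\in[0,1)$, and no delay. The workers then remain equal, and what is left is the mean motion that PACE is designed to speed up. We normalize $L=1$ and $\min f=f(0)=0$.

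A window has $R$ local steps. At its end, each coordinate is observed with probability $p\le1/4$. Put

$$q=1-p,\qquad H=R/p,\qquad K=\kappa/H,\qquad a=1-\mu,\qquad b=\mu_{\rm eff}=\lambda R(1-\mu),$$

and assume $K\ge1$. Write $V=\lambda RM$ for the scaled buffer. Window $t\ge0$ starts at $x_0=\theta_t$ and runs

$$y_j=x_j+V_t/R,\qquad g_j=\nabla f(y_j),\qquad x_{j+1}=y_j-g_j\qquad(0\le j<R).$$

Set $\theta_{t+1}=x_R$ and $G_t=\sum_jg_j$. Initially $V_0=0$.

The masks $\xi_t\in\{0,1\}^d$, $t\in\mathbb Z$, have independent Bernoulli$(p)$ entries. For $t<0$ the model rests at $\theta_0$, with $V_t=G_t=0$. This convention only fixes the initial time stamps. Define the age and the gap average by

$$A_{t,i}=\min\{n\ge1:\xi_{t-n,i}=1\},\qquad(\mathcal AX)_{t,i}=\frac1{A_{t,i}}\sum_{0\le j<A_{t,i}}X_{t-j,i}.$$

After echo cancellation, PACE's velocity estimate (its Eq. (4)) is exactly $-\mathcal AG$. With $\Delta X_t=X_{t+1}-X_t$ and coordinatewise products, the method is

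$$\Delta\theta=V-G,\qquad\Delta V=-\xi J,\qquad J=aV+b\,\mathcal AG.\tag{1}$$

The *decay time* $\tau(a,b)$ is the infimum of those $\tau$ for which $\mathbb Ef(\theta_t)=O(e^{-Rt/\tau})$ for every $d$, $f$ and $\theta_0$. The implied constant may depend on the instance. If there is no such $\tau$, the decay time is infinite.

## 4 METHOD

This section explains the exponent informally. The proofs do not rely on it.

### 4.1 Unequal gaps add mass

Suppose a block of coordinates accelerates along a valley. A coordinate that has gone unobserved for a long time has an outdated buffer, so the valley walls push it forward. They push recently observed coordinates back. These forces cancel over the block, but the estimator discounts long gaps and so records a net backward force. The block behaves as if it had mass $1+b\gamma$. The coefficient $\gamma$ grows from $0$ to $q/2$ with the stiffness of the walls (Eq. (15)).

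### 4.2 Variable mass produces torque

Now let the stiffness of three blocks depend on the position $u$ in a shallow plane of curvature $h/H$. In time units of $H$ steps,

$$\ddot u+(a+h)\dot u+bh\,\mathsf M(u)^{-1}u\approx0,\qquad\mathsf M(u)=I+O(b).$$

The loss can be chosen so that the last term has a tangential component of order $b^2h|u|$. The opposing friction is of order $(a+h)\sqrt{bh}\,|u|$. Taking $h=a$ predicts instability when $a\ll b^3$.

The slowest mode has $h=1/K$ and decays at a rate of about $\min\{a,b/(aK)\}$. Subject to $a\gtrsim b^3$, this is largest at $b\asymp K^{-1/5}$ and $a\asymp K^{-3/5}$.

## 5 ANALYSIS

We state the results here and prove them in Appendix A. The symbol $\lesssim$ hides absolute constants.

Let $\mathcal F_t=\sigma(\xi_s:s<t)$. The variables $\theta_{t+1},V_t,G_t,A_t,J_t$ are $\mathcal F_t$-measurable. Let $(SX)_t=X_{t-1}$, and put

$$P_n=pq^{n-1},\qquad\nu_n=np+\sqrt{np},\qquad X^{[n]}=\frac1n\sum_{0\le j<n}S^jX,\qquad\bar{\mathcal A}X=\sum_{n\ge1}P_nX^{[n]}.$$

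For $0\le\rho\le p/8$ and a horizon $T\le\infty$, define

$$[X,Y]=\sum_{t=0}^Te^{2\rho t}\,\mathbb E\langle X_t,Y_t\rangle,\qquad\|X\|^2=[X,X].$$

The first lemma controls the dependence between the ages and the trajectory.

**Lemma 1** (Decoupling). *Let $X=Q_1\Delta\theta+Q_2V$, where $Q_1,Q_2$ are fixed matrices of operator norm at most one.*

*(i) For $s>0$, $\ \|\mathbf 1\{A\ge s/p\}\mathcal AX\|\lesssim s^{-1/2}\|X\|$.*

*(ii) For $0<s\le1$, $\ \|\mathbf 1\{A<s/p\}\mathcal AX\|\lesssim s^{1/2}(\|X\|+\|J\|)$.*

*(iii) Let $T<\infty$, $B\ge1$ and $0<\rho\le p/(8B^2)$. If $w$ is adapted and $\|w-S^nw\|\le\nu_n\Lambda$ for all $n\le1/\rho$, then*

$$|[w,(\mathcal A-\bar{\mathcal A})G]|\lesssim\|w\|\|J\|+B\Lambda(\|G\|+\|J\|)+B^{-1}\|w\|\|G\|.$$

**Lemma 2** (Speed limit). *If $b\le2$ and $K$ exceeds an absolute constant, then*

$$\frac H{\tau(a,b)}\lesssim\frac1K+\min\Big\{\frac b{aK},\sqrt{\frac bK}\Big\}.$$

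**Theorem 1** (Cubic damping suffices). *There is an absolute $c_0\in(0,1)$ such that, if $a\le b$ and $b^3\le c_0a$, then for every $f$, $\theta_0$ and $t\ge0$,*

$$\mathbb Ef(\theta_t)\le2\exp\Big(-\frac{Rt}{16H}\min\Big\{a,\frac b{aK}\Big\}\Big)f(\theta_0).\tag{2}$$

**Theorem 2** (Cubic damping is necessary). *There is an absolute $c_1>0$ with the following property. Suppose that $b\ge2$, or that $\max\{a,2/K\}\le c_1\min\{b,1\}^3$. Then there are a finite dimension, a loss $f$ in the class and a starting point for which $\sum_t\mathbb Ef(\theta_t)=\infty$.*

**Theorem 3** (Optimal decay time). *Whenever $\kappa/H$ exceeds an absolute constant,*

$$\inf_{0<a\le1,\ b\ge0}\tau(a,b)=\Theta\big(\kappa^{3/5}H^{2/5}\big).$$

*This order is attained at $b=c_0K^{-1/5}$ and $a=c_0^2K^{-3/5}$.*

**Proposition 1** (Round-robin masks). *Let $1/p$ be an integer. Partition the coordinates into $1/p$ groups and observe one group per window, cyclically. There is an absolute $c_2\in(0,1)$ such that (2) holds whenever $a\le b\le c_2$. In particular, $b=c_2$ and $a=c_2K^{-1/2}$ give decay time $O(\sqrt{\kappa H})$.*

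## 6 CONCLUSION

Momentum recovered from sparse averages does accelerate, and the regularity of the observations affects the exponent. Independent masks lose a factor of order at least $(\kappa/H)^{1/10}$ against a round-robin schedule with the same traffic.

These are worst-case results for the model of Section 3. They do not cover AdamW, norm preservation, gradient noise, delay or parameter schedules, and we report no experiments. In particular, Theorem 2 does not contradict PACE's successful AdamW runs with $\mu_{\rm eff}\ge2.5$.

## A PROOFS FOR SECTION 5

### A.1 Elementary facts

**(F1) Shifts.** If $X$ vanishes at negative times, then $\|S^nX\|\le e^{\rho n}\|X\|$, and hence $\|\bar{\mathcal A}X\|\lesssim\|X\|$. Suppose $\Delta w$ is the sum of a drift of norm at most $p\Lambda$ and martingale differences of norm at most $\sqrt p\Lambda$, both zero at negative times. Orthogonality of the latter gives $\|w-S^nw\|\le e^{\rho n}\nu_n\Lambda$. This applies to $V$ with $\Lambda=\|J\|$.

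**(F2) Ages.** The events $\{A_{t,i}=n\}$ and $\{A_{t,i}>n\}$ are independent of $\mathcal F_{t-n}$ and have probabilities $P_n$ and $q^n$. On the first event, $V_{t-j,i}=V_{t-n,i}-J_{t-n,i}$ for $0\le j<n$. In particular, $\mathcal AV=V$.

**(F3) Nonexpansiveness.** The map $I-\nabla f$ is nonexpansive. Windows started from $(\theta,V)$ and $(\theta',V')$ therefore end at most $|\theta-\theta'|+|V-V'|$ apart.

**(F4) The iterates control the buffer.** If $f$ is $k$-smooth with $k<1$, then

$$(1-k)|V_t|/R\le|\theta_t|+2|\Delta\theta_t|.$$

*Proof.* Put $v=V_t/R$ and $y_R=x_R+v$. The $y_j$ are gradient iterates for $\tilde f=f-\langle v,\cdot\rangle$. Descent and convexity give

$$\tfrac12|\nabla\tilde f(y_0)|^2\le\tilde f(y_0)-\tilde f(y_R)\le|\nabla\tilde f(y_0)|\,|\Delta\theta_t|.$$

Thus $|v|\le|\nabla f(y_0)|+2|\Delta\theta_t|\le k(|\theta_t|+|v|)+2|\Delta\theta_t|$. □

### A.2 Proof of Lemma 1 (decoupling)

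*Part (i).* By Jensen's inequality, $(\mathcal AX)^2\le A^{-1}\sum_j\mathbf 1\{A>j\}(S^jX)^2$ coordinatewise. By (F1) and (F2), the squared norm in (i) is at most

$$\frac ps\sum_{j\ge0}q^je^{2\rho j}\|X\|^2\lesssim\|X\|^2/s.$$

*Comparison at one scale.* Let $N$ be a power of two with $2N\rho\le1$. Sums over $n$ below run over $N\le n<2N$. Put

$$I_N=\mathbf 1\{N\le A<2N\},\qquad\bar P_N=\sum_nP_n\le Np\,q^{N-1}.$$

For each $t$, restart the trajectory at $r=t-2N$ with the buffer held at $V_r$, remaining at rest before time zero. Mark quantities of this trajectory with tildes. They are $\mathcal F_r$-measurable. By (F3), the error $e=\theta-\tilde\theta$ satisfies

$$|e_j|\le\Sigma_t:=\sum_{l=r}^t|V_l-V_r|\qquad(r\le j\le t+1).$$

By (F1), $\|\Sigma\|\lesssim N\nu_N\|J\|$. Telescoping gives

$$X^{[n]}_t-\tilde X^{[n]}_t=\frac1n\Big(Q_1e_{t+1}-Q_1e_{t+1-n}+\sum_{j<n}Q_2(V_{t-j}-V_r)\Big).$$

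The first and third terms in parentheses are dominated coordinatewise by a single vector, independent of $n$, of length at most $2\Sigma_t$. The second is $\mathcal F_{t-n}$-measurable, so it is independent of $\{A_{t,i}=n\}$. These events are disjoint in $n$. Therefore

$$\|X^{[n]}-\tilde X^{[n]}\|\lesssim\nu_N\|J\|,\qquad\Big\|\sum_n\mathbf 1\{A=n\}(X^{[n]}-\tilde X^{[n]})\Big\|\lesssim\nu_N\|J\|.\tag{3}$$

*Part (ii).* Independence and (3) give

$$\Big\|\sum_n\mathbf 1\{A=n\}\tilde X^{[n]}\Big\|^2=\sum_nP_n\|\tilde X^{[n]}\|^2\lesssim Np\,(\|X\|+\nu_N\|J\|)^2.$$

For $Np\le1$, it follows that $\|I_N\mathcal AX\|\lesssim\sqrt{Np}\,(\|X\|+\|J\|)$. Sum over the powers of two below $s/p$.

*Part (iii).* Take $X=G$, and let $N_0\in[B^2/p,2B^2/p)$ be a power of two. By (i) and the geometric tail of $P_n$, ages of at least $N_0$ contribute $O(B^{-1}\|w\|\|G\|)$.

For $N<N_0$, set $D_N=\sum_n(\mathbf 1\{A=n\}-P_n)G^{[n]}$. The preceding bounds give

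$$\|D_N\|\lesssim\min\{(Np)^{1/2},(Np)^{-1/2}\}(\|G\|+\|J\|).$$

Hence $|[w-S^{2N}w,D_N]|\lesssim\sqrt{Np}\,\Lambda(\|G\|+\|J\|)$. These terms sum to $O(B\Lambda(\|G\|+\|J\|))$.

In $[S^{2N}w,D_N]$, we may replace $G^{[n]}$ by $G^{[n]}-\tilde G^{[n]}$, because the subtracted terms have conditional mean zero given $\mathcal F_r$. The second process in (3) is supported on $I_N$, and $\|I_NS^{2N}w\|=\bar P_N^{1/2}\|S^{2N}w\|$. Thus

$$|[S^{2N}w,D_N]|\lesssim\bar P_N^{1/2}\nu_N\|J\|(\|w\|+\nu_N\Lambda).$$

The sum over powers of two is $O(\|J\|(\|w\|+\Lambda))$. □

### A.3 Proof of Lemma 2 (speed limit)

Take $f(x)=x^2/(2\kappa)$, $\theta_0=1$ and $T=\infty$. Let $0<\rho\le p/8$ satisfy $2\rho<R/\tau(a,b)$. Then $\|\theta\|<\infty$, and the other norms are finite by (F4) and Lemma 1(i). Dividing $\rho$ by 16 if necessary, assume that $\rho\le pa/4$ or $\rho\ge4pa$.

In the first case, convexity of the square gives

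$$\mathbb EV_{t+1}^2\le(1-pa)\,\mathbb EV_t^2+\frac{pb^2}a\,\mathbb E(\mathcal AG)_t^2,$$

so $\|V\|\lesssim(b/a)\|\mathcal AG\|$. In the second case, $V_t=p\sum_{j\ge0}\mathbb E[J_{t+j}\mid\mathcal F_t]$. Hence $\|V\|\le(2p/\rho)\|J\|$, which gives $\|V\|\le(4pb/\rho)\|\mathcal AG\|$. In both cases,

$$\|V\|\lesssim\frac b{a+\rho/p}\|\mathcal AG\|,\qquad\|J\|\lesssim\|\mathcal AG\|.$$

Lemma 1(i)–(ii), with a small absolute $s$, now gives $\|\mathcal AG\|\lesssim\|G\|$.

Within a window, the $x_j$ are monotone and $g_j=x_{j+1}/(\kappa-1)$. Thus $\|G\|\lesssim(p/K)\|\theta\|$. Finally, $\theta_t=-\sum_{j\ge0}\Delta\theta_{t+j}$ implies $\rho\|\theta\|\lesssim\|V\|+\|G\|$. Together,

$$\frac\rho p\lesssim\frac1K\Big(1+\frac b{a+\rho/p}\Big).$$

This bounds $\rho/p$ by a constant times the right side of the lemma. For large $K$ it excludes the initial choice $\rho=p/8$, so we may let the initial $\rho$ increase to $R/(2\tau)$. □

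### A.4 Proof of Theorem 1 (convergence)

Put $\alpha=pa$, $\beta=pb$, $s=\frac p4\min\{a,b/(aK)\}$ and $\beta'=\beta+s$. Choose $\rho$ by $e^{-2\rho}=1-s/4$, so that $\rho\le pa/16$, and let $T$ be finite. The hypotheses give $a\le b\le\sqrt{c_0}$.

**One window.** Let $F_t=Rf(\theta_t)$ and $\Gamma_t^2=R\sum_j|g_j|^2$. Then $|G_t|\le\sum_j|g_j|\le\Gamma_t$. Descent and convexity give

$$f(x_{j+1})\le f(y_j)-\tfrac12|g_j|^2\le f(x_j)+\langle g_j,V_t\rangle/R-\tfrac12|g_j|^2.$$

In particular, $\langle g_j,y_j\rangle\ge f(y_j)\ge f(\theta_{t+1})-\Gamma_t|V_t|/R$. Also $|y_j-\theta_t|\le|V_t|+\Gamma_t$. Summing over $j$ yields

$$\langle G_t,V_t\rangle\ge F_{t+1}-F_t+\tfrac12\Gamma_t^2,\qquad\langle G_t,\theta_t\rangle\ge F_{t+1}-|V_t|^2-2\Gamma_t^2.\tag{4}$$

**A virtual iterate.** Let $\Lambda=a\|V\|+b\|\Gamma\|$. Lemma 1 gives $\|\mathcal AG\|\lesssim\|G\|+\|J\|$. Since $b$ is small, $\|J\|+b\|\mathcal AG\|\lesssim\Lambda$. Define

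$$Y=\beta\sum_nP_n\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)S^jG,\qquad w=s\theta+V-Y.$$

Then $\|Y\|\lesssim\Lambda$ and $\Delta Y=\beta(G-\bar{\mathcal A}G)$. Consequently,

$$\Delta w=-(\alpha-s)V-\beta'G-\beta(\mathcal A-\bar{\mathcal A})G-(\xi-p)J.\tag{5}$$

It follows that $\|\Delta w\|^2\lesssim p\Lambda^2$. By (F1), $\|w-S^nw\|\lesssim\nu_n\Lambda$ for $n\le1/\rho$.

**Energy.** Set $\mathcal L_t=\mathbb E[\frac12|w_t|^2+\beta'(1+s)F_t]$. We have $2\langle w,V\rangle=|w|^2+|V|^2-|s\theta-Y|^2$ and $|\theta|^2\le2KF/p$. Therefore

$$-(\alpha-s)\langle w,V\rangle\le-\tfrac\alpha4(|w|^2+|V|^2)+\tfrac12\beta sF+\alpha|Y|^2.$$

By (4),

$$\langle w_t,G_t\rangle\ge(1+s)F_{t+1}-F_t+(\tfrac12-2s)\Gamma_t^2-s|V_t|^2-|Y_t|\Gamma_t.$$

Expand $|w_{t+1}|^2$ using (5), whose last term has conditional mean zero. Since $s\le\alpha/4\le1/8$ and $\beta's\le\alpha/8$,

$$\begin{aligned}\mathcal L_{t+1}-(1-\tfrac s4)\mathcal L_t\le\mathbb E\Big[&-\tfrac\alpha8(|w_t|^2+|V_t|^2)-\tfrac\beta4\Gamma_t^2+\alpha|Y_t|^2+\beta'|Y_t|\Gamma_t\\&+\tfrac12|\Delta w_t|^2-\beta\langle w_t,((\mathcal A-\bar{\mathcal A})G)_t\rangle\Big].\end{aligned}$$

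Let $\Omega^2=a\|w\|^2+a\|V\|^2+b\|\Gamma\|^2$, so that $\Lambda\le2\sqrt b\,\Omega$. Multiplying by $e^{2\rho t}$ and summing gives

$$e^{2\rho T}\mathcal L_{T+1}+\tfrac p8\Omega^2\le e^{-2\rho}\mathcal L_0+Cpb\,\Omega^2+pb\,|[w,(\mathcal A-\bar{\mathcal A})G]|.\tag{6}$$

Apply Lemma 1(iii) with $B=(ab)^{-1/4}$, which is allowed because $\rho\le p\sqrt{ab}/8$. The last term of (6) is at most

$$Cpb\Big(\sqrt{b/a}+B+\frac1{B\sqrt{ab}}\Big)\Omega^2\lesssim p\Big(\frac{b^3}a\Big)^{1/4}\Omega^2.$$

For small $c_0$, both errors are absorbed on the left. Thus $\mathcal L_t\le(1-s/4)^t\mathcal L_0$. Finally, $s^2\le p^2b/(16K)$ gives $\frac12|w_0|^2\le\beta F_0/16$, and (2) follows. □

### A.5 Proof of Theorem 2 for $b\le3/2$ (the torque)

Let $h=\max\{a,2/K\}\le c_1\min\{b,1\}^3$. We will choose a small absolute $\ell\le1/2$, then $c_1\le1/8$, and finally a large block size $m$.

**The loss.** Split $\mathbb R^{3m}$ into three equal blocks, and write $x^{(i)}$ for the restriction of $x$ to block $i$. Let $\mathcal B$ be the orthogonal projection onto block-constant vectors. Let $\Pi$ project onto the plane $\mathcal U$ of block-constant vectors with sum zero, and let $\mathcal R$ be a quarter turn of $\mathcal U$. Write

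$$u=\Pi x,\qquad z=\Pi^\perp x,\qquad\mathring x=x-\mathcal Bx,\qquad\pi_i(u)=\langle u^{(i)},(\mathcal Ru)^{(i)}\rangle.$$

In polar coordinates, $\pi_i=\frac13|u|^2\sin2\vartheta_i$, where the three angles are spaced by $2\pi/3$. Hence

$$\sum_i\pi_i=0,\qquad\sum_i\pi_i^2=|u|^4/6.\tag{7}$$

Define

$$\chi(x)=\frac{\sum_i\pi_i(u)|\mathring x^{(i)}|^2}{2|x|^2},\qquad\chi(0)=0.$$

The numerator is a sum of three products of quadratic forms of norm at most one. By the quotient rule and homogeneity, $\nabla\chi$ is $C_\chi$-Lipschitz for an absolute $C_\chi\ge1$. It vanishes on $\mathcal U$. Put $\epsilon=\ell/(2C_\chi)$, $k=1/(1+\ell H)$ and

$$f(x)=\tfrac12|\tilde x|^2+\epsilon\chi(\tilde x),\qquad\tilde x=\sqrt{h/H}\,u+\sqrt k\,z.$$

Let $k_\pm=(1\pm\ell/2)k$. Since $H\ge4$,

$$\ell H/2\le(1-k')/k'\le2\ell H\qquad\text{for }k'\in[k_-,k_+].\tag{8}$$

The curvature of $f$ lies between $h/(2H)\ge1/\kappa$ and $k_+<1$, so $f$ is admissible. Differentiating gives

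$$|\Pi\nabla f-\tfrac hHu|\le\tfrac{\sqrt h}H|z|,\qquad|\Pi^\perp\nabla f-kz|\le\tfrac\ell2k|z|.\tag{9}$$

On block $i$, the centered gradient $(I-\mathcal B)\nabla f(x)$ equals $k_i(x)\mathring x^{(i)}$, where $k_i(0)=k$ and otherwise

$$k_i(x)=k\Big(1+\epsilon\,\frac{\pi_i(\Pi\tilde x)-2\chi(\tilde x)}{|\tilde x|^2}\Big)\in[k_-,k_+].$$

Start at any $\theta_0\in\mathcal U\setminus\{0\}$, and suppose for contradiction that $\sum_t\mathbb Ef(\theta_t)<\infty$. Use $\rho=0$ and $T=\infty$. All norms below are finite by (F4) and Lemma 1(i). Write

$$u_t=\Pi\theta_t,\qquad z_t=\Pi^\perp\theta_t,\qquad W=\Pi^\perp V,\qquad U=\|u\|>0.$$

**Step 1: block averages.** Let $Z_t=|\theta_t|+|V_t|+|(\mathcal AG)_t|$. We write $\mathrm o$ for a process or number of norm at most $\delta_m\|Z\|$, where $\delta_m\to0$ as $m\to\infty$ with the other parameters fixed.

If $Y_t$ is $\mathcal F_{t-n}$-measurable, independence across coordinates gives

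$$\mathbb E\big|\mathcal B\big((\mathbf 1\{A_t=n\}-P_n)Y_t\big)\big|^2\le\mathbb E|Y_t|^2/m.\tag{10}$$

We claim that

$$\mathcal B\Delta V=-p\mathcal BJ+\mathrm o,\qquad\mathcal B\mathcal AX=\bar{\mathcal A}X+\mathrm o\quad\text{for }X\in\{\Pi V,\mathcal BG\}.\tag{11}$$

The first statement is the same variance bound applied to $(\xi-p)J$.

For the second, Lemma 1(i) lets us discard ages of at least $N$ at cost $O((Np)^{-1/2}\|Z\|)$, uniformly in $m$. By (F3), $|G_t|\le2Z_t$. Also $|(\mathcal AG)_{t+1}|\le|(\mathcal AG)_t|+|G_{t+1}|$. Thus $Z_{t+1}\le CZ_t$, and $|X_t^{[n]}|\le C^{n+1}Z_{t-n}$. In each block, the frequency of age $n$ is independent of $Z_{t-n}$, with mean $P_n$ and variance at most $1/m$. Since $X^{[n]}$ is block-constant, replacing this frequency by $P_n$ costs $\mathrm o$. Let $m\to\infty$ and then $N\to\infty$.

**Step 2: the transverse motion is small.** Constants in this step do not depend on $\ell$ until it is fixed. By (9), every local step satisfies

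$$|\Pi^\perp x_{j+1}|\le(1-k_-)|\Pi^\perp y_j|,\qquad|\Pi^\perp g_j|\le k_+|\Pi^\perp y_j|.$$

Summing the geometric responses to $W/R$ and using (8),

$$\|z\|\le2\ell\|W\|/p,\qquad\|\Pi^\perp G\|\le(k_+/k_-)\|W\|\le2\|W\|,\qquad\|\Delta z\|\le3\|W\|.$$

Put $E=\Pi V-\mathcal A\Pi V$. Since $G=\Pi G+W-\Delta z$ and $\mathcal AV=V$,

$$J=(a+b)W+bE+E',\qquad E'=a\Pi V+b\mathcal A\Pi G-b\mathcal A\Delta z.$$

By (11),

$$\|\Pi E\|\le\sum_nP_n\frac{n-1}2\|\Delta\Pi V\|+\mathrm o\le\tfrac12\|\Pi J\|+\mathrm o.$$

As $b\le3/2$, projecting the formula for $J$ gives $\|\Pi J\|\le4\|E'\|+\mathrm o$. Coordinatewise, $|E|\le\sum_{j\ge1}\mathbf 1\{A>j-1\}|S^j\Delta\Pi V|$. By (F2), it follows that $\|E\|\le2\|\Delta\Pi V\|/p\lesssim\|E'\|+\mathrm o$.

Next, $\mathbb E|W_{t+1}|^2\le q\,\mathbb E|W_t|^2+p\,\mathbb E|W_t-J_t|^2$. Summing gives $\|W\|\le\|W-J\|$. Since $|1-a-b|\le1-b/4$ and $a\le b$, we obtain

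$$b\|W\|+\|J\|\lesssim\|bE+E'\|\lesssim\|E'\|+\mathrm o.$$

To bound $E'$, split the ages at $\ell^{2/3}/p$. Use Lemma 1(ii) for the short ages, and Lemma 1(i) for the long ages in $\mathcal A\Pi G$. For the long ages in $\mathcal A\Delta z$, use the coordinatewise identity $(\mathcal A\Delta z)_t=(z_{t+1}-z_{t+1-A_t})/A_t$. By (F2), this part has norm at most $2p\ell^{-2/3}\|z\|\le4\ell^{1/3}\|W\|$. Thus

$$\|E'\|\lesssim a\|\Pi V\|+b\ell^{-1/3}\|\Pi G\|+b\ell^{1/3}(\|W\|+\|J\|).$$

Fix $\ell$ small enough to absorb the last term. From now on, $\ell$ and $\epsilon$ are absolute constants, $k\asymp1/H$, and

$$\|W\|+\|J\|/b\lesssim(h/b)\|\Pi V\|+\|\Pi G\|+\mathrm o.\tag{12}$$

**Step 3: the planar motion is slow.** In window $t$, $|\Pi^\perp y_j|\le|z_t|+|W_t|$. Let $\Theta_t=\max_j|\Pi y_j-u_t|$. By (9),

$$\|\Theta\|\lesssim\|\Pi V\|+phU+\sqrt h\|W\|,\qquad\|\Pi G-phu\|\lesssim ph\|\Theta\|+\sqrt h\|W\|.$$

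For small $c_1$, combining these with (12) gives

$$\|W\|+\|J\|/b+\|\Pi G\|\lesssim phU+(h/b)\|\Pi V\|+\mathrm o.$$

Let $\varphi:\mathcal U\to\mathbb R^{3m}$ be Lipschitz with $\varphi(0)=0$. The quantity $\mathbb E\langle\varphi(u_t),V_t\rangle$ is zero at $t=0$ and tends to zero. Summing its increments gives

$$p\,[\varphi(u_{\cdot+1}),J]=[\Delta\varphi(u),V],\qquad\text{equivalently}\qquad p\,[\varphi(u),J]=[\Delta\varphi(u),V-pJ].\tag{13}$$

With $\varphi(u)=u$, this yields $\|\Pi V\|^2\le\|\Pi V\|\|\Pi G\|+pU\|J\|$. Put $\omega=\sqrt{bh}$. Since $h/b\le c_1$, we get $\|\Pi V\|\lesssim p\omega U+\mathrm o$.

These estimates imply $\|Z\|\lesssim U+\mathrm o$. Every $\mathrm o$ is therefore an arbitrarily small multiple of $U$ once $m$ is large. We conclude that

$$\begin{gathered}\|V\|+\|\Delta u\|+\|\Theta\|\lesssim p\omega U,\qquad\|\Pi G-phu\|\lesssim ph^{3/2}U,\\\|G\|+\|W\|+\|\Delta z\|+p\|z\|+\|J\|/b\lesssim phU.\end{gathered}\tag{14}$$

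**Step 4: the effective mass.** In each block, the centered coordinates follow a scalar linear recursion. At local step $e$, its coefficient is $k_{(e)}=k_i(y)$, where $y$ is the evaluation point of that step. Therefore $\mathring G_t=\sum_{l\ge0}\psi_{t,l}\mathring V_{t-l}$, with the block-constant coefficients

$$\psi_{t,l}=\frac1R\sum_{e\in\text{window }t}\ \sum_{\substack{e'\in\text{window }t-l\\e'\le e}}k_{(e)}\prod_{e'\le e''<e}(1-k_{(e'')}).$$

They are $O(p)$ and decay geometrically in $l$, uniformly in $m$. Changing every $k_{(e)}$ by at most $\delta$ changes $\psi_{t,l}$ by $O(R\delta(1+pl))$. Coefficients involving negative windows multiply zero, here and below.

By (F2), (10) and (11), for fixed $n$ and uniformly in $r\ge0$,

$$\mathcal B\big(\mathbf 1\{A_t=n\}\mathring V_{t-r}\big)=\mathbf 1\{r<n\}\,P_n\,\mathcal B\Big(p\sum_{r'=r+1}^nJ_{t-r'}-J_{t-n}\Big)+\mathrm o.$$

Indeed, if $r\ge n$, apply (10) to $\mathring V_{t-r}$, whose block means vanish. If $r<n$, replace $V_{t-r}$ by $V_{t-n}-J_{t-n}$ on the event and apply (10). The subtracted mean $\mathcal BV_{t-r}$ is treated as in Step 1. Truncating the ages as before, we obtain

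$$(\mathcal B\mathcal A\mathring G)_t=\sum_n\frac{P_n}n\sum_{j+l<n}\psi_{t-j,l}\,\mathcal B\Big(p\sum_{r=j+l+1}^nJ_{t-r}-J_{t-n}\Big)+\mathrm o.\tag{$*$}$$

Let $\psi_l(k')$ be the coefficient for a constant curvature $k'$. Its partial sums are

$$\Psi_r(k')=\sum_{l\le r}\psi_l(k')=\frac1R\sum_{e=rR+1}^{(r+1)R}\big(1-(1-k')^e\big).$$

If the curvature and $J$ were constant, the sum in $(*)$ would be $-\gamma(k')\mathcal BJ$, where

$$\gamma=\sum_{r\ge0}\sigma_r\Psi_r,\qquad\sigma_r=\sum_{n>r}\frac{P_n}n\big(1-p(n-r)\big)=\frac{pq^r}2\,\mathbb E\frac{(\mathsf T-\mathsf T')^2}{(r+\mathsf T)(r+\mathsf T')}.\tag{15}$$

Here $\mathsf T,\mathsf T'$ are independent with law $(P_n)$. The last equality is the symmetrized form of $\sigma_r=-pq^r\operatorname{Cov}(\mathsf T,(r+\mathsf T)^{-1})$.

The first expression for $\sigma_r$ gives $\sum_r\sigma_r=q/2$ and $\sum_r(r+1)\sigma_r\lesssim1/p$. The second gives $\sigma_r>0$. Restricting it to $\mathsf T\le1/p$ and $2/p\le\mathsf T'\le3/p$ shows that $\sigma_r\gtrsim p$ for $r\le1/p$. By (8), $(1-k')^H\ge e^{-2/\ell}$. Differentiating (15), we conclude that

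$$0\le\gamma\le\tfrac12,\qquad\gamma'\asymp H\qquad\text{on }[k_-,k_+].\tag{16}$$

For $u\in\mathcal U$, let $D(u)$ multiply block $i$ by $\gamma(k_i(u))$. Define, on $\mathcal U$,

$$\mathsf M(u)=I+b\,\Pi D(u)\Pi,\qquad\phi(u)=\mathsf M(u)^{-1}\mathcal Ru.$$

We have $I\preceq\mathsf M\preceq2I$. The maps $\phi$ and $D\phi$ are homogeneous of degree one and $O(1)$-Lipschitz. Since $k_i(u)=k(1+\epsilon\pi_i(u)/|u|^2)$, the formula for a $2\times2$ inverse, together with (7) and (16), gives

$$-\langle\phi(u),u\rangle=\frac b{\det\mathsf M(u)}\sum_i\big(\gamma(k_i(u))-\gamma(k)\big)\pi_i(u)\gtrsim b|u|^2.\tag{17}$$

**Step 5: freezing the coefficients.** We show that

$$[\phi(u),\mathcal A\mathring G]=-[D(u)\phi(u),J]+O(\sqrt h\,U\|J\|)+U\cdot\mathrm o.\tag{18}$$

As a function of $\tilde x$, the ratio $k_i/k$ is bounded and has gradient $O(1/|\tilde x|)$. Hence

$$|u_t|\,|k_i(y)-k_i(u_t)|\lesssim H^{-1}\big(|\Pi y-u_t|+|\Pi^\perp y|/\sqrt h\big).$$

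Let $\Upsilon_{t,n}$ be the maximum of the expression in parentheses over the evaluation points in windows $t-n,\dots,t$. Bounding it by $|z_t|/\sqrt h$ plus a sum of increments, (14) gives $\|\Upsilon_{\cdot,n}\|\lesssim(1+pn)\sqrt h\,U$. For $j+l<n$, on block $i$,

$$|u_t|\,|\psi_{t-j,l}-\psi_l(k_i(u_t))|\lesssim p(1+pn)\Upsilon_{t,n}.$$

Pair $(*)$ with $\phi(u)$ and make this replacement.

Next remove the shifts of $J$. For Lipschitz $\varphi$ with $\varphi(0)=0$, and for $X$ vanishing at negative times, reindexing gives

$$|[\varphi(u),S^rX-X]|\le r\operatorname{Lip}(\varphi)\|\Delta u\|\|X\|.\tag{19}$$

Here $r\le n$, and the test field $\psi_l(k_i(u))\phi(u)$ has Lipschitz constant $O(p(1+pn))$. The two replacements together cost at most

$$C\sum_n\frac{P_n}n\,n^2\,p(1+pn)^3\sqrt h\,U\|J\|\lesssim\sqrt h\,U\|J\|.$$

By (15), what remains is $-[D\phi,J]$. This proves (18).

**Step 6: the torque cannot be balanced.** Put $\mathcal E=ph\omega U^2$. By (11), (14) and (19), for large $m$,

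$$b\,[\phi,\mathcal A\mathcal BG]=pbh\,[\phi,u]+O(\mathcal E),\qquad a\,[\phi,V]=O(\mathcal E).$$

Pair $J=aV+b\mathcal A\mathcal BG+b\mathcal A\mathring G$ with $\phi$, and use (18). Since $\phi+bD\phi=\mathcal Ru+b\Pi^\perp D\phi$, we get

$$[\mathcal Ru,J]+b\,[\Pi^\perp D\phi,J]=pbh\,[\phi,u]+O(\mathcal E).$$

Apply (13) to both terms on the left. For the first, use

$$\langle\mathcal R\Delta u,V\rangle=\langle\mathcal R\Delta u,\Delta u+\Pi G\rangle=\langle\mathcal R\Delta u,G\rangle.$$

For the second, the test field is orthogonal to $\mathcal U$, so $V$ can be replaced by $W$. The left side is therefore at most $Cp^{-1}\|\Delta u\|(\|G\|+\|W\|+\|J\|)\lesssim\mathcal E$ in absolute value.

By (17), it follows that $pb^2hU^2\lesssim ph\sqrt{bh}\,U^2$, that is, $b^3\lesssim h$. This contradicts $h\le c_1b^3$ when $c_1$ is small. □

### A.6 Proof of Theorem 2 for $b>3/2$ (large coupling)

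Take $f(x)=kx^2/2$ with $k<1$, and $\theta_0=1$. Just after an observation, let $v=V/R$ and let $g$ be the next gradient. Between observations, $v-g$ is multiplied by $1-k$ at each step. A gap of $n=R\mathsf T$ local steps therefore gives

$$\begin{aligned}v'&=(1-a)v-b\Big(v-\frac{1-(1-k)^n}{nk}(v-g)\Big),\\g'&=v-(1-k)^n(v-g)+k(v'-v).\end{aligned}\tag{20}$$

The state after the first observation is nonzero, and the later gaps are i.i.d. with $\mathsf T\sim(P_n)$. It suffices to show that the second moments of these states do not tend to zero. In that case $\sum_t\mathbb E(\theta_t^2+V_t^2)=\infty$, and (F4) gives the conclusion.

*Case $b\ge2$.* At $k=1$, the mean of the linear map (20) has rank one, with eigenvector $(1,1)$ and eigenvalue $1-a-b<-1$. The mean first state is a nonzero multiple of $(1,1)$. By continuity, the mean state grows geometrically for $k<1$ close enough to one.

*Case $3/2<b<2$.* Let $k=h_0/H$ for a small absolute $h_0$, and take $c_1\le h_0^{3/2}$. Then $k\ge1/\kappa$ and $a\le h_0^{3/2}$. Put $g=\sqrt{h_0}\,\zeta$ and $\vartheta=n/H$. The variable $\vartheta$ has mean $1$, second moment $1+q$, and higher moments bounded uniformly in $p$. Up to errors $O(h_0^{3/2}(1+\vartheta)^2(|v|+|\zeta|))$, Eq. (20) reads

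$$v'=v-b\sqrt{h_0}\,\zeta-\tfrac12bh_0(\vartheta-1/H)v,\qquad\zeta'=\zeta+\sqrt{h_0}\,\vartheta v-h_0(\vartheta+b/H)\zeta.$$

The form $Q=v^2+b\zeta^2-(1+b/H)\sqrt{h_0}\,v\zeta$ is positive definite. Expanding gives

$$\mathbb E[Q'-Q\mid v,\zeta]=h_0\Big[(bq-1)v^2+b\big(b(1-1/H)-1\big)\zeta^2\Big]+O\big(h_0^{3/2}(v^2+\zeta^2)\big).$$

Both $q$ and $1-1/H$ are at least $3/4$, so the bracket is at least $(v^2+b\zeta^2)/8$. For small $h_0$, the positive quantity $\mathbb EQ$ is nondecreasing. □

### A.7 Proof of Theorem 3 (optimal decay time)

The stated parameters satisfy $a\le b$, $b^3=c_0a$ and $a\le b/(aK)$. Theorem 1 gives $\tau\le16H/a\lesssim HK^{3/5}$.

Conversely, suppose $\tau(a,b)<\infty$. Theorem 2 gives $b<2$. If $b\le K^{-1/5}$, Lemma 2 gives

$$H/\tau\lesssim K^{-1}+\sqrt{b/K}\lesssim K^{-3/5}.$$

If $b>K^{-1/5}$, then $2/K\le c_1\min\{b,1\}^3$ for large $K$. Theorem 2 now forces $a\gtrsim b^3$, and Lemma 2 gives

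$$H/\tau\lesssim K^{-1}+b^{-2}K^{-1}\lesssim K^{-3/5}.$$

Finally, $HK^{3/5}=\kappa^{3/5}H^{2/5}$. □

### A.8 Proof of Proposition 1 (round-robin masks)

Extend the schedule periodically to negative times. Every gap has length $1/p$. With $\alpha,\beta$ as in A.4, an observation therefore changes $V_i$ by exactly

$$-\sum_{0\le j<1/p}(\alpha V+\beta G)_{t-j,i}.$$

Repeat A.4 with $Y_t=V_t+\sum_{0\le r<t}(\alpha V_r+\beta G_r)$. Each coordinate of $Y$ vanishes just after it is observed. Hence, coordinatewise,

$$|Y|\le\sum_{j=1}^{1/p}S^j(\alpha|V|+\beta|G|),$$

and $\|Y\|\lesssim\Lambda$. Equation (5) becomes $\Delta w=-(\alpha-s)V-\beta'G$, so Lemma 1 is not needed. Inequality (6) holds without its last term. The remaining error $Cpb\,\Omega^2$ is absorbed as soon as $b\le c_2$, and (2) follows as before. □
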